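# Exact Universality and Undecidability in the Competitive Tri-Virus SIS Networked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competing susceptible-infected-susceptible (SIS) viruses on weighted directed networks. We show that every rational polynomial vector field pointing strictly into a cube is reproduced exactly, up to a constant change of time scale, on an invariant manifold of some tri-virus system. This manifold attracts every solution in which all three viruses are present. The healing rates equal one and the infection rates are positive. We then prove that two basic questions about tri-virus systems are undecidable when the parameters are rational and the number of nodes is part of the input. The first is whether the 3-coexistence equilibrium is globally attractive, even if it is known to be unique and locally exponentially stable. The second is whether all three viruses persist from every initial state in which they are present. Both remain undecidable when every equilibrium lacking a virus is known to be invadable. For two viruses, under the same hypotheses, both answers are always yes.

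## 1. Introduction

A theory of competing epidemics should say, from the infection and healing rates, which viruses survive and what state they approach. For one SIS virus on a strongly connected network, a single eigenvalue answers both questions [2]. For two viruses the system is monotone, and its equilibria organize its behavior [3, 4, 5]. In particular, if each virus can invade the single-virus equilibrium of the other, then every solution containing both is asymptotically confined between two, possibly equal, coexistence equilibria (see [3, 4] and the general theory in [6]). Both viruses then persist, and a unique coexistence equilibrium is globally attractive.

Gracy, Ye, Anderson and Uribe [1] studied three viruses in the model of [7]. They showed that the monotone structure is lost and characterized local exponential stability of the single-virus equilibria. They also proved that a 3-coexistence equilibrium exists, generically, when all equilibria lacking a virus can be invaded. They left its stability open and asked for a general account of the limiting behavior.

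We show that this behavior is as rich as that of dissipative polynomial differential equations, and that no algorithm can classify it. Our contributions are as follows.

i) For each $m\ge3$, every rational polynomial vector field pointing strictly into a cube occurs exactly on an invariant manifold of an $m$-virus system. The manifold attracts every solution containing all the viruses; see Theorem 1.

ii) For each $m\ge3$, global attractivity of the equilibrium containing all the viruses is undecidable. This holds even if that equilibrium is unique and locally exponentially stable, and every other equilibrium can be invaded; see Theorem 2.

iii) Survival of three viruses from all initial states containing them is undecidable, even if every equilibrium lacking a virus can be invaded; see Theorem 3.

In ii) and iii), the parameters are rational and the size of the network is unrestricted.

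The classical precedent for i) is Smale's embedding of arbitrary flows in competitive systems [8]. There the number of species grows with the dimension, and the nonlinearity is chosen freely. Here there are three species, the nonlinearity is prescribed, and only nonnegative contact rates can be chosen. Realization theorems for other equations include [9, 10].

For unrestricted polynomial vector fields, Korda [11] and Shevchenko, Liu and Liu [12] recently proved undecidability of Lyapunov and global asymptotic stability. Those results do not concern the SIS model. We need a version with a compact state space and a hyperbolic equilibrium, which we prove in the Appendix. Its use of Hooper's theorem [13] follows [14], and its Cantor coding and clock follow [15, 16]. Monodromy, which we use to store stacks, has also been proposed as a model of computation [17]. The proof of iii) draws on the doubling of variables used to embed a system in a monotone one [18], and on the invariant-measure approach to persistence [19].

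### Paper Outline

Section 2 presents the model. Section 3 shows how competing viruses compute rational functions, and Section 4 uses this to realize polynomial flows. Sections 5 and 6 treat global stability and survival. Section 7 concludes. The simulation of Turing machines uses different tools and is placed in the Appendix.

### Notations

We write $[n]=\{1,\dots,n\}$, and $a\gg0$ if all entries of $a$ are positive. The largest real part of an eigenvalue of $M$ is $s(M)$, and $M$ is Hurwitz if $s(M)<0$. Norms are Euclidean unless stated otherwise. The upper right derivative along a solution is $D^+$. A rational polynomial is one with rational coefficients.

## 2. Problem Formulation

### 2.1. Model

Let $x_i^k$ be the fraction of node $i\in[n]$ infected by virus $k\in[m]$. The model is

$$\dot x_i^k=-\delta_i^kx_i^k+z_i\,u_i^k(x),\qquad z_i=1-\sum_{l}x_i^l,\qquad u_i^k(x)=\sum_j\beta_{ij}^kx_j^k. \tag{2.1}$$

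Put $D^k=\operatorname{diag}(\delta_i^k)$, $B^k=(\beta_{ij}^k)$ and $Z=\operatorname{diag}(z_i)$. The state space is $\mathcal D=\{x:x\ge0,\ z\ge0\}$. Let $\mathcal D_+$ be the subset on which $x^k\ne0$ for all $k$.

### 2.2. Assumptions

The standing assumptions of [1] are that $\delta_i^k>0$ and that each $B^k$ is nonnegative and irreducible. Our systems satisfy a stronger one.

**Assumption 1.** For every $k$, $D^k=I$ and all entries of $B^k$ are positive rational numbers.

The set $\mathcal D$ is forward invariant, and solutions starting in $\mathcal D_+$ satisfy $x(t)\gg0$ and $z(t)\gg0$ for $t>0$.

### 2.3. Equilibria and persistence

An *$m$-coexistence equilibrium* is an equilibrium in $\mathcal D_+$. It is *globally attractive* if it attracts all of $\mathcal D_+$. A virus $k$ absent from an equilibrium *can invade* it if $s(-D^k+ZB^k)>0$ there. The system is *uniformly persistent* if there is $c>0$ such that $\liminf_{t\to\infty}|x^k(t)|\ge c$ for every $k$ and every solution in $\mathcal D_+$.

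### 2.4. Preliminary results

We use four known facts.

**(F1)** A rational polynomial that is positive on a rational box is a positive rational combination of products of the affine functions defining the faces of the box [20]. Its Bernstein expansion of sufficiently high degree is such a combination.

**(F2)** First-order statements about the reals with rational coefficients are decidable [21].

**(F3)** Call a Turing machine *immortal* if it runs forever from some state and some infinite tape, and *mortal* otherwise. Mortality is undecidable [13].

**(F4)** Consider a smooth flow and an ergodic invariant probability measure with compact support. Almost every point $x$ lies on a $C^1$ disc whose orbits approach that of $x$ exponentially. This disc is tangent to the space of vectors with negative Lyapunov exponent [22].

### 2.5. Problem Statements

i) Which flows can govern the limiting behavior of a tri-virus system?

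ii) Can one determine whether a stable 3-coexistence equilibrium is globally attractive?

iii) Can one determine whether all three viruses always survive?

## 3. Exact computation by competing viruses

### 3.1. Circuits

A node with unit healing rates and constant infection pressures $I^1,\dots,I^m$ settles at susceptible and infected fractions

$$\sigma=\frac1{1+\sum_kI^k},\qquad \varphi^k=\sigma I^k. \tag{3.1}$$

We compute with this map. Fix $m\ge2$ and $d\ge1$, and read virus indices modulo $m$. Put $Q=[0,1]^d$ and $\widehat Q=[0,1]^{d\times m}$. Identify $y\in Q$ with the *diagonal* point $Y\in\widehat Q$ given by $Y_{jk}=y_j$.

A *circuit* is a finite list of nodes. Node $i$ has inputs $I_i^k$, which are functions on $\widehat Q$. They determine $\sigma_i$ and the *profiles* $\varphi_i^k$ through (3.1). There are three kinds of node.

- *Sources.* Node $k\in[m]$ has $I^k=1$ and all other inputs zero. Thus $\varphi_k^k=1/2$.
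- *Cells.* Cell $(j,k)$, for $j\in[d]$ and $k\in[m]$, has $I^k=Y_{jk}$, $I^{k+1}=1-Y_{jk}$, and all other inputs zero.
- *Gates.* Each input $I^k$ is a nonnegative rational combination of earlier profiles of virus $k$, with positive weight on source $k$.

Every circuit contains all the sources, but it may omit cells. At a source or cell, a coordinate $x_i^k$ whose input is identically zero is called *idle*.

A *$k$-form* is a linear form in the non-idle coordinates of $x^k$ with nonnegative rational coefficients. It is *anchored* if the coefficient of $x_k^k$ is positive. Its *value* is obtained by substituting the profiles. Gate inputs are therefore values of anchored forms.

For the rest of this section, functions are restricted to the diagonal $Q$ and constants are rational. Let $\mathcal C_k$ and $\mathcal C_k^+$ be the sets of values of $k$-forms and of anchored $k$-forms. Define

$$\mathcal V=\{g:\ c\pm g\in\mathcal C_k\text{ for some constant }c\text{ and all }k\},\qquad \mathcal U=\mathcal V\cap\bigcap_k\mathcal C_k^+.$$

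The set $\mathcal V$ is a rational vector space. The set $\mathcal U$ contains $1$ and is closed under sums and positive multiples. Appending nodes only enlarges these sets. Since $\mathcal C_k^+=\mathbb Q_{>0}+\mathcal C_k$,

$$h\in\mathcal U,\ g\in\mathcal V\quad\Longrightarrow\quad h+\lambda g\in\mathcal U\ \text{ for small }|\lambda|. \tag{3.2}$$

### 3.2. Division

**Lemma 1.** *Let $h\in\mathcal U$ and $g\in\mathcal V$. One can append gates so that $1/h\in\mathcal U$ and $g/h\in\mathcal V$, and so that $g/h\in\mathcal U$ if $g\in\mathcal U$. At each new gate, $\sigma$ is a constant multiple of $1/h$, and the profiles lie in $\operatorname{span}\{1,1/h,g/h\}\subset\mathcal V$.*

*Proof.* Take $a\in\mathcal U$ and distinct viruses $k,l$. By (3.2), for small $\lambda>0$ there is a gate with

$$I^k=a,\qquad I^l=h/\lambda-a-(m-1),$$

and all other inputs equal to $1$. It has $\sigma=\lambda/h$ and $\varphi^k=\lambda a/h$. Doing this for each $k$ puts $a/h$ in every $\mathcal C_k$.

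If $g\in\mathcal U$, apply this to $a=g-ch$ with $c>0$ small, and to $a=Ch-g$ with $C$ large. Then $g/h-c$ and $C-g/h$ belong to every $\mathcal C_k$, so $g/h\in\mathcal U$. The case $g=1$ gives $1/h\in\mathcal U$. For general $g\in\mathcal V$, use $g+Ch\in\mathcal U$. All these gates have the stated form. ∎

We call this operation a *division*.

**Lemma 2.** *Suppose that $\eta>0$ and*

$$y_j+\eta\in\mathcal U,\qquad 1+\eta-y_j\in\mathcal U\qquad(j\in[d]). \tag{3.3}$$

*Then any quotient of two rational polynomials positive on $[-\eta,1+\eta]^d$ can be put in $\mathcal U$ by divisions. If all cells are present, (3.3) holds for every $\eta>0$.*

*Proof.* Since $gh=g/(1/h)$, divisions produce products as well as quotients. Now apply (F1). For the last assertion, cells $(j,k)$ and $(j,k-1)$ put $y_j$ and $1-y_j$ in $\mathcal C_k$. ∎

### 3.3. The role of the third virus

The next lemma is the only step in the proof of Theorem 1 that needs three viruses.

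**Lemma 3.** *Let $m\ge3$ and $\eta>0$. Starting from the sources and the cells $(j,1)$ alone, one can achieve (3.3) by appending gates.*

*Proof.* We first prove a transfer rule. Suppose $h\in\mathcal C_k^+$ and $c-h\in\mathcal C_l$, where $k\neq l$. We claim that two gates put $h$ in $\mathcal C_{k'}$ for every $k'\ne l$.

For large $\kappa$, the function $b=\kappa-(m+1)h$ is in $\mathcal C_l^+$. For large $A$, take a gate with

$$I^l=b,\qquad I^k=Ah-b-(m-1)=(A+m+1)h-\kappa-m+1\in\mathcal C_k^+,$$

and all other inputs $1$. It has $\sigma=1/(Ah)$, so $b/h\in\mathcal C_l$. Take a second gate with $I^l=1+b/h=\kappa/h-m$ and all other inputs $1$. It has $\varphi^{k'}=\sigma=h/\kappa$ for every $k'\ne l$. This proves the rule.

Now let $h$ be an affine function of $y_j$ that is positive on $[0,1]$. If $h$ is increasing, the rule with $(k,l)=(1,2)$ puts it in every $\mathcal C_{k'}$ with $k'\ne2$. If $h$ is decreasing, $(k,l)=(2,1)$ does so for $k'\ne1$. Every such function can therefore be put in $\mathcal C_3$.

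In particular, we can put $c-h$ in $\mathcal C_3$ for large $c$. The rule with $(k,l)=(1,3)$ or $(2,3)$ then supplies the missing virus. Applying this to $y_j+\eta/2$ and $1+\eta/2-y_j$ gives (3.3). ∎

### 3.4. Closing a circuit under differentiation

Let $f$ be a rational polynomial vector field, and write $\partial_f=\sum_jf_j\,\partial/\partial y_j$. If $\dot y=\varepsilon f(y)$, a gate lags behind its profile. To remove the lag exactly, its input must be corrected by $\varepsilon\,\partial_f\varphi/\sigma$. Computing this correction takes more gates, which need corrections of their own. The following lemma shows that the process can be made to terminate.

**Lemma 4.** *Any circuit containing all the cells can be extended by finitely many gates so that every node $i$, old or new, satisfies*

$$\varphi_i^k\in\mathcal V,\qquad \frac{\partial_f\varphi_i^k}{\sigma_i}\in\mathcal V\qquad(k\in[m]). \tag{3.4}$$

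*Proof.* By induction along the circuit, each $1+\varphi_i^k$ is a quotient of polynomials positive on $Q$. Lemma 2 therefore puts all existing profiles in $\mathcal V$. The gates used for this have their own profiles in $\mathcal V$, by Lemma 1. Call all nodes present at this point *old*, and list their profiles as $w=(w_1,\dots,w_M)$.

The ring $\mathbb Q[w]$ contains the $y_j$. For old nodes it also contains $I_i^k$, $\sigma_i=1-\sum_k\varphi_i^k$ and $1/\sigma_i=1+\sum_kI_i^k$. It is closed under $\partial_f$, by induction along the circuit using

$$\partial_fy_j=f_j,\qquad \partial_f\sigma_i=-\sigma_i^2\sum_k\partial_fI_i^k.$$

Let $\mathcal P_N$ be the space of rational polynomials in $w$ of degree at most $N$. Choose $N$ so that $\mathcal P_N$ contains $\partial_f\varphi_i^k$ and $\partial_f\varphi_i^k/\sigma_i$ for all old nodes.

Introduce formal variables $W_1,\dots,W_M$. By polarization, there is a finite set $\mathcal L$ of rational linear forms whose powers of exponents $0,\dots,N+1$ span the polynomials in $W$ of degree at most $N+1$. Put

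$$\mathcal S=\{1\}\cup\{\ell+r:\ \ell\in\mathcal L,\ r\in[N+1]\}.$$

For $p\in\mathcal S$, $\ell\in\mathcal L$ and $\nu\in[N+1]$, partial fractions give

$$h_{p,\ell,\nu}:=\frac{p}{(\ell+1)\cdots(\ell+\nu)}=\sum_{r=1}^{\nu}\frac{a_r}{\ell+r}, \tag{3.5}$$

with each $a_r$ affine in $W$. The left side is positive at $W=0$. By adding constants with sum zero to the summands, we may assume that every $a_r(0)$ is positive.

Substitute $W=\lambda w$. By (3.2), for small $\lambda>0$ all of the finitely many functions $a_r$ and $\ell+r$ belong to $\mathcal U$. Now perform two rounds of divisions. First divide each $a_r$ by its denominator $\ell+r$. By (3.5), this puts every $h_{p,\ell,\nu}$ in $\mathcal U$. Then divide $1$ by each $h_{p,\ell,\nu}$.

The space $\mathcal V$ now contains all the functions $1/p$ and $(\ell+1)\cdots(\ell+\nu)/p$. Hence it contains

$$\mathcal H=\sum_{p\in\mathcal S}\frac1p\,\mathcal P_{N+1}.$$

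It remains to check that every correction $\partial_f\varphi/\sigma$ lies in $\mathcal H$.

- For an old node, the correction lies in $\mathcal P_N$.
- For a first-round gate, dividing $a$ by $q\in\mathcal S$, it is a linear combination of $\partial_fq/q$ and $\partial_fa-a\,\partial_fq/q$. Here $a,q\in\mathcal P_1$ and $\partial_fa,\partial_fq\in\mathcal P_N$.
- For a second-round gate, it is a constant multiple of
$$\frac{\partial_fh_{p,\ell,\nu}}{h_{p,\ell,\nu}}=\frac{\partial_fp}{p}-\sum_{r=1}^\nu\frac{\partial_f\ell}{\ell+r}.$$

All of these belong to $\mathcal H$. The new profiles are in $\mathcal V$ by Lemma 1. ∎

## 4. Realization of polynomial flows

Call $f$ *inward* if, for every $j$, it has $f_j>0$ on the face $y_j=0$ of $Q$ and $f_j<0$ on the face $y_j=1$.

**Theorem 1.** *Let $m\ge3$, and let $f$ be an inward rational polynomial vector field on $Q$. One can compute an $m$-virus system satisfying Assumption 1, a rational number $\varepsilon>0$, and an embedding $\Phi:Q\to\mathcal D_+$ by rational functions, such that:*

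*i) If $y(t)$ solves $\dot y=f(y)$ in $Q$, then $\Phi(y(\varepsilon t))$ solves (2.1).*

*ii) Every solution in $\mathcal D_+$ approaches $\mathcal M=\Phi(Q)$ exponentially.*

*iii) If $f(y^*)=0$ and $Df(y^*)$ is Hurwitz, then the Jacobian of (2.1) at $\Phi(y^*)$ is Hurwitz.*

*iv) At every equilibrium outside $\mathcal D_+$, every absent virus can invade.*

The next two subsections hold for all $m\ge2$. We will use the case $m=2$ in Section 6.

### 4.1. Choice of the infection rates

Since $f$ is inward, there is a rational $K>0$ such that $P_j=f_j+Ky_j$ satisfies $0<P_j<K$ on $Q$. *Drivers* for cell $(j,k)$ are an anchored $k$-form $p_{jk}$ and an anchored $(k+1)$-form $q_{jk}$ whose values on the diagonal are $P_j$ and $K-P_j$.

Fix a circuit that contains all the cells, has drivers for them, and satisfies (3.4). Let $n$ be its number of nodes. Below, constants and $O(\cdot)$ terms are independent of the small parameter $\varepsilon$.

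Define $\Phi:\widehat Q\to\mathcal D_+$ by the profiles, except that idle coordinates are set to $\varepsilon$. At sources and cells, redefine $\sigma_i=1-\sum_k\Phi_i^k$. This is a constant in $[1/2-m\varepsilon,1/2]$. The cell coordinates show that $\Phi$ is an embedding.

For a gate $i$, let $\bar u_i^k$ be the form defining its input. By (3.4), there are a constant $c_0$ and a $k$-form $v_i^k$ with diagonal value $c_0+\partial_f\varphi_i^k/\sigma_i$. Define the infection pressures by

$$
\begin{aligned}
&\text{source }k:&& u_k^k=x_k^k/\sigma_k,\\
&\text{cell }i=(j,k):&& u_i^k=\big[(1-\varepsilon K)x_i^k+\tfrac\varepsilon2p_{jk}\big]/\sigma_i,\\
&&& u_i^{k+1}=\big[(1-\varepsilon K)x_i^{k+1}+\tfrac\varepsilon2q_{jk}\big]/\sigma_i,\\
&\text{idle }x_i^l:&& u_i^l=2\varepsilon x_l^l/\sigma_i,\\
&\text{gate }i:&& u_i^k=\bar u_i^k+\varepsilon\,(v_i^k-2c_0x_k^k).
\end{aligned}\tag{4.1}
$$

For small $\varepsilon$, all these forms are anchored and have nonnegative coefficients.

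One further change makes every coefficient positive. By (3.4), each $c-\varphi_i^k$ is in $\mathcal C_k$ for large $c$. Sum the identities $\varphi_i^k+(c-\varphi_i^k)=c$ over the non-idle coordinates, add the idle coordinates, and normalize. This gives a linear form $\mu^k(x^k)$ with $n$ positive bounded coefficients and with $\mu^k=1/2$ on $\mathcal M=\Phi(Q)$. Everywhere in (4.1), make the substitution

$$x_k^k\ \longmapsto\ (1-\varepsilon)x_k^k+\varepsilon\mu^k(x^k). \tag{4.2}$$

With $D^k=I$, the resulting system satisfies Assumption 1. The substitution changes nothing on $\mathcal M$, and each line of (4.1) gives

$$-\Phi_i^k+\sigma_i\,u_i^k(\Phi)=\varepsilon\,\partial_f\Phi_i^k\quad\text{on }Q. \tag{4.3}$$

Thus $\mathcal M$ is forward invariant and carries exactly the flow of $\varepsilon f$.

### 4.2. Dynamics away from the manifold

At a source or cell, let $a_i$ be the sum of the non-idle coordinates. Idle coordinates satisfy $\dot x_i^l\le-x_i^l+O(\varepsilon)$, and

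$$\dot a_i\ge a_i\big[2(1-O(\varepsilon))z_i-1\big]. \tag{4.4}$$

Once the idle coordinates are $O(\varepsilon)$, this gives $\dot a_i\ge a_i/4$ whenever $a_i\le1/4$. So, for a suitable $C_0>1$, the compact set

$$\mathcal N=\{x\in\mathcal D:\ \text{all idle coordinates are at most }C_0\varepsilon,\ \text{and all }a_i\ge1/4\}$$

is forward invariant, and every solution in $\mathcal D_+$ enters it.

For $x\in\mathcal N$ and each cell $i=(j,k)$, set $Y_{jk}=x_i^k/a_i$. Define

$$e=x-\Phi(Y),\qquad \xi_{jk}=Y_{j1}-Y_{jk}\quad(k\ne1).$$

Then $x\in\mathcal M$ exactly when $e=0$ and $\xi=0$. Using the drivers before substitution (4.2), put

$$F_{jk}(Y)=(1-Y_{jk})\,p_{jk}(\Phi(Y))-Y_{jk}\,q_{jk}(\Phi(Y)),\qquad \Xi_{jk}=F_{j1}-F_{jk}.$$

These functions do not depend on $\varepsilon$. On the diagonal, $F_{jk}=f_j$ and $\Xi=0$.

**Lemma 5.** *There are $c,C>0$ such that, for small $\varepsilon$, some Lipschitz function $E$ on $\mathcal N$ satisfies $c|e|\le E\le C|e|$ and*

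$$D^+E\le-cE+C\varepsilon|\xi|,\qquad |\dot\xi-\varepsilon\Xi(Y)|\le C\varepsilon(E+\varepsilon|\xi|),\qquad|\dot x|\le C(E+\varepsilon). \tag{4.5}$$

*Proof.* Put $y_j=Y_{j1}$ and $\tau=|e|+|\xi|$, so that $x=\Phi(y)+O(\tau)$. Substitution (4.2) changes each form by $O(\varepsilon\tau)$.

At a cell, the self-infection terms cancel in the derivative of $x_i^k/a_i$. Hence

$$
\begin{aligned}
\dot Y_{jk}&=\frac{\varepsilon z_i}{2\sigma_ia_i}\big[(1-Y_{jk})p_{jk}(x)-Y_{jk}q_{jk}(x)+O(\varepsilon\tau)\big]\\
&=\varepsilon\big[F_{jk}(Y)+O(|e|+\varepsilon|\xi|)\big].
\end{aligned}\tag{4.6}
$$

For idle coordinates, and for the sums $a_i$ at sources and cells, (4.1) gives

$$\dot e_i^l=-e_i^l+O(\varepsilon\tau),\qquad \dot a_i=-\frac{a_i}{\sigma_i}\Big(a_i-\frac12+\sum_{l\text{ idle}}e_i^l\Big)+O(\varepsilon\tau). \tag{4.7}$$

The non-idle components of $e$ at these nodes are bounded by $|a_i-1/2|$.

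At a gate,

$$\dot x_i^k=-x_i^k+z_i\bar u_i^k(x)+\varepsilon\,\partial_f\varphi_i^k(y)+O(\varepsilon\tau).$$

By (4.6), the derivative of $\varphi_i^k(Y)$ is $\varepsilon\,\partial_f\varphi_i^k(y)+O(\varepsilon\tau)$. Write $\bar e_i=\sum_ke_i^k=\sigma_i(Y)-z_i$. Subtracting, and then summing over $k$, gives

$$
\begin{aligned}
\dot e_i^k&=-e_i^k-I_i^k(Y)\,\bar e_i+z_i\bar u_i^k(e)+O(\varepsilon\tau),\\
\dot{\bar e}_i&=-\bar e_i/\sigma_i(Y)+z_i\sum_k\bar u_i^k(e)+O(\varepsilon\tau).
\end{aligned}\tag{4.8}
$$

The forms $\bar u_i^k$ involve only earlier nodes.

List the errors as $\omega_1,\omega_2,\dots$ in this order: the idle errors; the numbers $a_i-1/2$; then, gate by gate, $\bar e_i$ followed by $e_i^1,\dots,e_i^m$. By (4.7) and (4.8),

$$D^+|\omega_r|\le-\tfrac12|\omega_r|+C_1\sum_{r'<r}|\omega_{r'}|+C_1\varepsilon\tau.$$

Choose $\theta\in(0,1)$ with $C_1\theta/(1-\theta)\le1/4$, and set $E=\sum_r\theta^r|\omega_r|$. Then $E$ is comparable to $|e|$, and $D^+E\le-E/4+O(\varepsilon\tau)$. For small $\varepsilon$ this gives the first inequality in (4.5). The second follows from (4.6), and the third from (4.6)–(4.8). ∎

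### 4.3. Proof of Theorem 1

Begin with the sources and the cells $(j,1)$ only. Lemmas 3 and 2 put $P_j$ and $K-P_j$ in $\mathcal U$. This supplies all the drivers, and their values on $\widehat Q$ depend only on $y=(Y_{j1})_j$. Now add the other cells, apply Lemma 4, and form the system of Section 4.1. Statement i) is (4.3).

With these drivers, $F_{jk}(Y)=P_j(y)-KY_{jk}$ on all of $\widehat Q$. Hence $\Xi=-K\xi$. For $G=E+(2C/K)|\xi|$ and small $\varepsilon$, (4.5) gives

$$D^+G\le-cE-C\varepsilon|\xi|+\frac{2C^2\varepsilon}{K}(E+\varepsilon|\xi|)\le-\frac{\varepsilon K}4G.$$

On $\mathcal N$, the function $G$ is comparable to the distance from $\mathcal M$. This proves ii).

For iii), note that $y^*$ is interior to $Q$, so $\Phi(y^*)$ is interior to $\mathcal N$. The Jacobian preserves the tangent space of $\mathcal M$, and its restriction is similar to $\varepsilon Df(y^*)$. Linearizing the estimate

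$$\operatorname{dist}(x(t),\mathcal M)\le C'e^{-\varepsilon Kt/4}\operatorname{dist}(x(0),\mathcal M)$$

shows that the induced map on the quotient space is Hurwitz too.

If virus $k$ is absent at an equilibrium, then $z_k=1-O(\varepsilon)$ at source $k$. Also $\beta_{kk}^k\ge2(1-\varepsilon)$. The matrix $-I+ZB^k$ thus has nonnegative off-diagonal entries and a positive diagonal entry, which proves iv).

Finally, the construction is effective. Each circuit step is explicit or is a terminating search with a decidable test. The restrictions on $\varepsilon$ involve only bounds for known rational functions and their derivatives on compact semialgebraic sets. These bounds can be computed by (F2). ∎

**Remark 1.** Rational polynomial fields are $C^1$-dense among inward smooth fields. Any behavior of such fields that survives $C^1$-small perturbations therefore occurs with three viruses. By ii), the system has no other limiting behavior in $\mathcal D_+$ than that found on $\mathcal M$.

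## 5. Undecidability of global stability

Let $y^*$ be the center of $Q=[0,1]^{12}$. The following proposition is proved in the Appendix.

**Proposition 1.** *From a Turing machine one can compute an inward rational polynomial vector field $f$ on $Q$ such that $y^*$ is its only zero in $Q$, the matrix $Df(y^*)$ is Hurwitz, and:*

*i) if the machine is mortal, every solution in $Q$ converges to $y^*$;*

*ii) if the machine is immortal, some solution in $Q$ satisfies $|y(t)-y^*|\ge1/4$ for all $t\ge0$.*

**Theorem 2.** *Fix $m\ge3$. No algorithm decides, for systems satisfying Assumption 1 on arbitrarily many nodes, whether there is a globally attractive $m$-coexistence equilibrium. This remains true for inputs promised to satisfy both of the following:*

*a) there is exactly one $m$-coexistence equilibrium, and its Jacobian is Hurwitz;*

*b) at every other equilibrium, every absent virus can invade.*

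*Proof.* Apply Theorem 1 to the field of Proposition 1. By Theorem 1 i) and ii), the only equilibrium in $\mathcal D_+$ is $x^*=\Phi(y^*)$. Statements iii) and iv) complete the verification of a) and b).

Suppose the machine is mortal. The $\omega$-limit set of any solution in $\mathcal D_+$ is a nonempty compact invariant subset of $\mathcal M$, so it contains $x^*$. Since $x^*$ is asymptotically stable, the solution converges to it.

If the machine is immortal, Proposition 1 ii) gives a solution in $\mathcal M$ that stays away from $x^*$. A decision algorithm would therefore contradict (F3). ∎

**Remark 2.** By (F2), no computable family of first-order conditions on the parameters, one for each $n$, can characterize global attractivity. This covers tests built from the equilibria, their Jacobians, spectral radii and matrix inequalities. It also covers the existence of a polynomial Lyapunov function of computably bounded degree.

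## 6. Undecidability of survival

All viruses persist in the systems of Theorem 2. To make survival itself depend on a computation, we run the computation with two viruses and let the third respond to it.

**Theorem 3.** *From a Turing machine one can compute a tri-virus system satisfying Assumption 1 such that:*

*i) every equilibrium outside $\mathcal D_+$ can be invaded by some absent virus;*

*ii) if the machine is mortal, the system is uniformly persistent;*

*iii) if the machine is immortal, then $x^3(t)\to0$ for some solution in $\mathcal D_+$.*

*Consequently, for tri-virus systems on arbitrarily many nodes satisfying Assumption 1 and i), it is undecidable whether the system is uniformly persistent. It is also undecidable whether a virus dies out from some initial state in $\mathcal D_+$.*

*Proof.* Let $f$ be given by Proposition 1. We first build a circuit with $m=2$, and write $\xi_j=Y_{j1}-Y_{j2}$.

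*Step 1: making the diagonal repel.* Start with all the cells, and obtain drivers from Lemma 2. Choose a rational $b>0$ such that the source contributes at least $2b$ to the value of each driver.

The cells provide a $1$-form with value $\gamma_j^1=1+\xi_j$ and a $2$-form with value $\gamma_j^2=1-\xi_j$ on $\widehat Q$. More generally, suppose we have such forms whose values depend only on $\xi_j$ and satisfy

$$\gamma_j^1=1+R\xi_j+O(\xi_j^2),\qquad \gamma_j^2=1-R\xi_j+O(\xi_j^2).$$

The gate with inputs $(1+9\gamma_j^1,\ 1+88\gamma_j^2)$ has $10\varphi^1=1+1.69R\xi_j+O(\xi_j^2)$. Exchanging the viruses gives the corresponding $2$-form. By iteration, $R$ can be made arbitrarily large.

In each driver of a cell $(j,k)$, replace an amount $b$ of the source contribution by $b\gamma_j^l$, where $l$ is the virus of that driver. The drivers remain anchored and keep their diagonal values. The change in $\Xi_j$ is $2bR\xi_j+O(\xi_j^2)$. The original $\Xi$ is $O(|\xi|)$, with a constant independent of $R$. We may therefore choose $R$, and then a rational $r_0\in(0,1)$, so that

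$$\xi\cdot\Xi(Y)\ge2|\xi|^2\qquad\text{when }|\xi|\le r_0. \tag{6.1}$$

*Step 2: adding the third virus.* For each $j\in[12]$, append gates with inputs $(2+\xi_j,1)$ and $(1,2-\xi_j)$. They have $\sigma=1/(4\pm\xi_j)$. Assign them the weight $b_i=4-r_0/24$.

By Lemmas 1 and 2, we can also append a gate whose $\sigma$ on the diagonal is $\lambda/(1+|y-y^*|^2)$, for some $\lambda>0$. Assign it the weight $b_i=33/(32\lambda)$. Complete the circuit by Lemma 4, and put $b_i=0$ at all other nodes.

If $|\xi|\ge r_0$, some $|\xi_j|$ is at least $r_0/12$. Hence there is a rational $\alpha>0$ such that

$$\max_i b_i\sigma_i(Y)-1\ \begin{cases}\ge3\alpha&\text{if }|\xi|\ge r_0\text{ or }Y=y^*,\\ \le-3\alpha&\text{if }Y=y\in Q\text{ and }|y-y^*|\ge1/4.\end{cases} \tag{6.2}$$

Fix a rational $\eta>0$ with $n\eta\le\min(\alpha,1/100)$. Take $B^1,B^2$ from Section 4.1, and set

$$B^3=\operatorname{diag}(b_i)+\eta\mathbf 1\mathbf 1^\top,\qquad D^3=I.$$

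The parameter $\varepsilon$ is chosen last. As before, all choices are effective.

At sources and cells, $\dot x_i^3\le-x_i^3+n\eta$, and (4.4) still holds. At every node, $\dot z_i\ge1-C_2z_i$ for some constant $C_2$. Define $\mathcal N'$ by the conditions defining $\mathcal N$, together with $x_i^3\le2n\eta$ at sources and cells and $z_i\ge1/(2C_2)$ at all nodes. This compact set is forward invariant. It absorbs every solution containing viruses 1 and 2, so those two viruses persist uniformly. Let $\mathcal F=\mathcal N'\cap\{x^3=0\}$.

Put $\Lambda(x)=s(-I+ZB^3)$. The Perron root of a positive matrix lies between its largest diagonal entry and its largest row sum. Therefore

$$\big|\Lambda(x)-(\max_ib_iz_i-1)\big|\le\alpha. \tag{6.3}$$

Let $v(x)\gg0$ be the normalized left Perron vector of $ZB^3$, and let $L=v(x)^\top x^3$. The vector $v$ depends smoothly on $z$, which ranges over a compact set of positive vectors. So, on $\mathcal N'\setminus\mathcal F$,

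$$\Big|\frac d{dt}\log L-\Lambda(x)\Big|\le C_3|\dot x|, \tag{6.4}$$

where $C_3$ is independent of $\varepsilon$.

*Step 3: recurrent points in $\mathcal F$.* Lemma 5 applies in $\mathcal F$ and gives $|\dot\xi|=O(\varepsilon)(E+|\xi|)$. Thus $\Psi=E-(4C/c)\varepsilon|\xi|$ satisfies $D^+\Psi\le-c\Psi/2$ for small $\varepsilon$.

On a solution lying in $\mathcal F$ for all $t\in\mathbb R$, boundedness forces $\Psi\le0$. By (4.5) and (6.1), such a solution satisfies

$$E=O(\varepsilon|\xi|),\qquad|\dot x|=O(\varepsilon),\qquad\frac d{dt}|\xi|\ge\varepsilon|\xi|\ \text{ when }0<|\xi|\le r_0. \tag{6.5}$$

Every recurrent point of $\mathcal F$ lies on such a solution. It must therefore either belong to $\mathcal M$ or have $|\xi|\ge r_0$.

Set $\psi(x)=\Lambda(x)-C_3|\dot x|$. By (6.2), (6.3) and (6.5), for small $\varepsilon$,

$$\psi\ge\alpha\ \text{ at }\Phi(y^*)\text{ and at every recurrent point of }\mathcal F\setminus\mathcal M. \tag{6.6}$$

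*Proof of statement i).* If virus 1 or 2 is absent, it invades through its source, as in Theorem 1. An equilibrium lacking only virus 3 lies in $\mathcal F$. The only equilibrium in $\mathcal M$ is $\Phi(y^*)$, so (6.6) shows that virus 3 can invade.

*Proof of statement ii).* If the machine is mortal, $\Phi(y^*)$ is the only recurrent point of $\mathcal M$. By (6.6) and Poincaré recurrence, $\int\psi\,d\mu\ge\alpha$ for every invariant probability measure $\mu$ on $\mathcal F$.

There is then $T>0$ with $\int_0^T\psi(x(t))\,dt\ge2$ for every solution in $\mathcal F$. Otherwise, a weak limit of empirical measures would be invariant and have $\int\psi\,d\mu\le0$. By continuity and compactness, there is $L_0>0$ such that the integral is at least $1$ for all initial states in $\mathcal N'$ with $L\le L_0$.

By (6.4), $\log L$ increases by at least $1$ over any time interval of length $T$ that begins with $0<L\le L_0$. Its derivative is also bounded below. Hence $\liminf L$ has a positive lower bound independent of the solution in $\mathcal D_+$. So virus 3 persists uniformly too.

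*Proof of statement iii).* If the machine is immortal, the $\omega$-limit set of the solution in Proposition 1 ii) gives a compact invariant subset of $\mathcal M$ on which $|y-y^*|\ge1/4$. Choose an ergodic invariant measure on it. By (6.2), (6.3) and (6.5), we have $\Lambda+C_3|\dot x|\le-\alpha$ on this set.

The variational equation there is block triangular, with virus-3 block $\dot\zeta=(-I+ZB^3)\zeta$. The calculation giving (6.4) shows that $v^\top\zeta$ decays exponentially for positive $\zeta$. Every vector is a difference of positive vectors, so all $n$ Lyapunov exponents of this block are negative.

The exponents of a block triangular cocycle are those of its diagonal blocks, with multiplicity. Counting dimensions, the full stable subspace therefore projects onto the $x^3$ coordinates. The stable disc given by (F4) thus contains points with $x^3\gg0$ arbitrarily close to its base point. Since $x^1,x^2,z\gg0$ at the base point, these points lie in $\mathcal D_+$. Their solutions satisfy $x^3(t)\to0$.

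The undecidability assertions follow from (F3). ∎

## 7. Conclusion

Three competing SIS viruses can carry any inward rational polynomial flow on a manifold that attracts every solution containing all three. Global stability and survival, which follow from invasion and uniqueness conditions for two viruses, become undecidable under the same conditions for three. Effective criteria for these properties must therefore be incomplete or be restricted to special networks.

Our networks are directed, specially weighted and of unbounded size. We do not claim that the exceptional solutions in Theorems 2 and 3 occupy a set of positive measure. We also leave open whether undecidability persists for symmetric infection matrices, and whether global attractivity of a single-virus equilibrium is decidable.

## References

[1] S. Gracy, M. Ye, B. D. O. Anderson and C. A. Uribe, *Towards understanding the endemic behavior of a competitive tri-virus SIS networked model*, arXiv:2303.16457.

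[2] A. Lajmanovich and J. A. Yorke, *A deterministic model for gonorrhea in a nonhomogeneous population*, Math. Biosci. 28 (1976).

[3] M. Ye, B. D. O. Anderson and J. Liu, *Convergence and equilibria analysis of a networked bivirus epidemic model*, SIAM J. Control Optim. 60 (2022).

[4] V. Doshi, S. Mallick and D. Y. Eun, *Convergence of bi-virus epidemic models with non-linear rates on networks*, arXiv:2210.05083.

[5] B. D. O. Anderson and M. Ye, *Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory*, arXiv:2210.11044.

[6] S. B. Hsu, H. L. Smith and P. Waltman, *Competitive exclusion and coexistence for competitive systems on ordered Banach spaces*, Trans. Amer. Math. Soc. 348 (1996).

[7] P. E. Paré, J. Liu, C. L. Beck, A. Nedić and T. Başar, *Multi-competitive viruses over time-varying networks with mutations and human awareness*, Automatica 123 (2021).

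[8] S. Smale, *On the differential equations of species in competition*, J. Math. Biol. 3 (1976).

[9] P. Poláčik, *High-dimensional ω-limit sets and chaos in scalar parabolic equations*, J. Differential Equations 119 (1995).

[10] T. Tao, *On the universality of the incompressible Euler equation on compact manifolds*, Discrete Contin. Dyn. Syst. 38 (2018).

[11] M. Korda, *Lyapunov stability of polynomial vector fields is undecidable*, arXiv:2609.22058.

[12] I. O. Shevchenko, J. Liu and X. Liu, *Global asymptotic stability of homogeneous polynomial vector fields is undecidable*, arXiv:2610.12434.

[13] P. K. Hooper, *The undecidability of the Turing machine immortality problem*, J. Symbolic Logic 31 (1966).

[14] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci. 62 (2001).

[15] C. Moore, *Generalized shifts: unpredictability and undecidability in dynamical systems*, Nonlinearity 4 (1991).

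[16] M. S. Branicky, *Universal computation and other capabilities of hybrid and continuous dynamical systems*, Theoret. Comput. Sci. 138 (1995).

[17] Xiaoyang Liu, *Monodromy computation model*, arXiv:2611.04377.

[18] G. A. Enciso, H. L. Smith and E. D. Sontag, *Nonmonotone systems decomposable into monotone systems with negative feedback*, J. Differential Equations 224 (2006).

[19] J. Hofbauer and S. J. Schreiber, *Robust permanence for interacting structured populations*, J. Differential Equations 248 (2010).

[20] D. Handelman, *Representing polynomials by positive linear functions on compact convex polyhedra*, Pacific J. Math. 132 (1988).

[21] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[22] D. Ruelle, *Ergodic theory of differentiable dynamical systems*, Publ. Math. IHÉS 50 (1979).

## Appendix A: Proof of Proposition 1

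Notation in this appendix is local, and $\mathbb C^2$ carries the maximum norm.

### A.1. Two stacks

Choose maps from the binary blocks of a fixed length onto the machine's states and onto its tape symbols. Read a pair of infinite binary sequences as a configuration. The first sequence lists the state and then the cells to the left of the head, going outward. The second lists the scanned cell and the cells to its right. Every pair represents a configuration, and every configuration is represented.

A step rewrites the first two blocks of each sequence. We obtain rules $j\in[J]$, each replacing a pair of prefixes $(\alpha_j^1,\alpha_j^2)$ by a pair of words $(\beta_j^1,\beta_j^2)$. The prefixes have a common length, and their pairs are distinct. The machine is immortal exactly when some pair of sequences can be rewritten forever. We may assume $J\ge1$.

### A.2. Storing a stack exactly

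On $\mathbb C\setminus\{\pm1\}$, consider

$$(z^2-1)\frac{dw}{dz}=2\mathrm izw+1. \tag{A.1}$$

Continuation along a path defines an invertible affine *transport* map, which depends only on the homotopy class of the path. Let $H_0,H_1$ be the transports around the counterclockwise unit circles centered at $-1$ and $1$, based at $0$. The homogeneous solution is $(z^2-1)^{\mathrm i}$, so both maps have slope $e^{-2\pi}$.

Their fixed points are distinct. To see this, note that the exponent at either singularity is $\mathrm i\notin\mathbb Z$. Near each singularity there is therefore exactly one single-valued solution, and it is holomorphic. A common fixed point would give an entire solution $\sum w_nz^n$. But (A.1) gives

$$w_1=-1,\qquad w_{n+2}=\frac{n-2\mathrm i}{n+2}\,w_n,$$

so the odd part of the series has radius of convergence $1$.

Let $\Delta$ be the closed disc centered midway between the fixed points, with radius equal to their distance. The discs $H_0(\Delta)$ and $H_1(\Delta)$ are disjoint and lie in its interior. For a word $\alpha=a_1\cdots a_r$, write $H_\alpha=H_{a_1}\circ\cdots\circ H_{a_r}$.

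The *address* of $w\in\Delta$ is the longest word $\alpha$, possibly infinite, such that $w$ lies in the corresponding nested discs. Pad it with zeros if it is finite. Applying $H_a$ prefixes $a$ to the address. The points needing no padding form a Cantor set $\Gamma$, in bijection with the infinite binary sequences. Put

$$\Omega_j=H_{\alpha_j^1}(\Delta)\times H_{\alpha_j^2}(\Delta),\qquad T_j=\big(H_{\beta_j^1}H_{\alpha_j^1}^{-1},\ H_{\beta_j^2}H_{\alpha_j^2}^{-1}\big).$$

The $\Omega_j$ are disjoint. The partial map $T$ equal to $T_j$ on $\Omega_j$ rewrites addresses by the rules. If $T$ has an infinite orbit, the machine is immortal. Conversely, an immortal machine gives an infinite orbit in $\Gamma^2$.

### A.3. A polynomial controller

On $\mathbb C\times\mathbb R\times\mathbb C^2\times\mathbb C^2=\mathbb R^{11}$, consider

$$\dot c=\mathrm ic,\qquad\dot r=v,\qquad\dot z_l=(z_l^2-1)u_l,\qquad\dot w_l=(2\mathrm iz_lw_l+1)u_l\quad(l=1,2). \tag{A.2}$$

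Whatever the feedbacks $u,v$ are, $w_l$ is transported exactly along the path of $z_l$. We can therefore approximate the feedbacks without corrupting the stacks.

Choose a rational $\kappa>0$ and rational open polydiscs $O_j$ with two properties: $O_j$ contains the $2\kappa$-neighborhood of $\Gamma^2\cap\Omega_j$, and $\Omega_j$ contains the $2\kappa$-neighborhood of $O_j$.

For $|z|\le1/4$, let $\hat w$ be the transport of $w$ from $z$ to $0$ along straight segments. Choose a rational $\varrho\in(0,1/4]$ such that $|\hat w-w|<\kappa$ whenever $|z|\le\varrho$ and either $w$ or $\hat w$ is in $\Delta^2$.

For each rule, choose a $2\pi$-periodic $C^2$ path $\zeta_j$ in $\mathbb C^2$ that vanishes on $[0,\pi]$, runs along the two unit circles in each component, and has transport $T_j$. Choose an integer $R$ with the following property. Transporting any point of $\Delta^2$ along an initial part of one period of $\zeta_j$, and then along segments of length at most $\varrho$, gives norm at most $R-1$.

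Let $N:\mathbb C^2\to[1,J]$ be Lipschitz and equal to $j$ on $\Omega_j$. Let $\chi$ be a Lipschitz function equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/3,1/3]$. Put $\iota(a)=\bar a/\max(|a|^2,1/4)$, which equals $1/a$ for $|a|\ge1/2$. With $\theta=\arg c$, define

$$v^\circ=(J+1)\max(\sin\theta,0)\,(N(w)-r),$$

$$u_l^\circ=\iota(z_l^2-1)\Big(\sum_j\chi(r-j)\big(\zeta_{jl}'(\theta)+\zeta_{jl}(\theta)\big)-z_l\Big).$$

Take $v,u_l$ to be polynomials in the real coordinates, with rational real and imaginary parts, within $\varrho/100$ of these functions on

$$\mathcal B=\{1/2\le|c|\le2,\ -1\le r\le J+2,\ |z|\le3,\ |w|\le R\}.$$

Let $g$ be the resulting field (A.2). All choices are effective: transports for the explicit equation (A.1) are computable, and Bernstein approximation is effective for computable functions with known Lipschitz bounds.

**Claim.** *Suppose that initially $c\in(1/2,2)$ is real and*

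$$0<r<J+1,\qquad|z|<\varrho,\qquad w\in O_j\ \text{ for some }j. \tag{A.3}$$

*Then $\hat w(0)\in\Omega_j$, the solution stays in $\mathcal B$ for one period, and*

$$|r(2\pi)-j|\le1/4,\qquad|z(2\pi)|\le\varrho/2,\qquad\hat w(2\pi)=T_j\hat w(0).$$

*Proof.* The first assertion follows from the choices of $\kappa$ and $\varrho$. We argue for as long as the solution stays in $\mathcal B$ and $|z-\zeta_j|<\varrho$. There $1/2\le|z_l^2-1|\le10$, so the approximation changes $\dot z$ by at most $\varrho/10$.

On $[0,\pi]$ all the paths $\zeta_{j'}$ vanish, and $\hat w$ is constant. Thus $w$ stays within $2\kappa$ of $w(0)$, and $N(w)=j$. On $[\pi,2\pi]$ we have $v^\circ=0$. Hence, throughout the second half period,

$$|r-j|\le Je^{-2(J+1)}+2\pi\varrho/100<1/4.$$

It follows that $\frac d{dt}(z-\zeta_j)=-(z-\zeta_j)$ on both halves, up to an error of at most $\varrho/10$. Therefore

$$|z(t)-\zeta_j(t)|\le e^{-t}|z(0)|+(1-e^{-t})\varrho/10<\varrho.$$

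Also $-1/4<r<J+5/4$ and $|z|\le9/4$, and homotopy invariance gives $|w|\le R-1$. The working conditions therefore hold for the whole period. Finally, the path of $z$, closed by straight segments, is homotopic to $\zeta_j$. This gives $\hat w(2\pi)=T_j\hat w(0)$. ∎

Let $W$ be the interior of $\mathcal B$, less the points where $c$ is real and positive and (A.3) fails. It is bounded, open and semialgebraic, and $g\ne0$ on it. By the claim, a forward orbit staying in $W$ gives an infinite orbit of $T$. So **if the machine is mortal, every forward orbit leaves $W$.**

If the machine is immortal, start at $c=1$, $r=1$, $z=0$, with $w\in\Gamma^2$ on an infinite orbit of $T$. At each multiple of $2\pi$, (A.3) holds with margins at least $3/4$, $\varrho/2$ and $\kappa$ in its three conditions. The speed is bounded, $c$ rotates uniformly, and the orbit stays at distance at least $1/2$ from $\partial\mathcal B$. These bounds give a computable lower bound on its distance from the complement of $W$. We can thus compute a nonempty compact semialgebraic set $W_0\subset W$ such that **if the machine is immortal, some forward orbit stays in $W_0$.**

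### A.4. Turning escape into convergence

Write $y=(y_0,y')\in\mathbb R\times\mathbb R^{11}$. We work on $[-1,1]^{12}$ and rescale to $Q$ at the end. With $\nu=\deg g$, define the homogeneous polynomial fields

$$G_0(y)=\big(0,\ y_0^{\nu+1}g(y'/y_0)\big),\qquad G=|y|^2G_0-(y\cdot G_0)\,y.$$

For a polynomial $h$ and a constant $L>0$, put $f=G+Lh\,y$. Along its solutions,

$$\frac d{dt}|y|=Lh(y)|y|,\qquad\frac d{dt}\Big(\frac{y'}{y_0}\Big)=|y|^2y_0^{\nu}\,g\Big(\frac{y'}{y_0}\Big)\quad(y_0>0). \tag{A.4}$$

On the cube, the direction $y/|y|$ has speed at most a computable constant $C$, independent of $h$ and $L$.

Let $S_0\subset S$ be the images of $W_0\subset W$ under the map $p\mapsto(1,p)/|(1,p)|$ into the unit sphere. Choose a rational $a>0$ such that $S_0$ is at distance at least $2a$ from the complement of $S$. Let $A$ be the set of points of the cube that satisfy at least one of

$$|y|\le1/4,\qquad|y|\ge1,\qquad\operatorname{dist}(y/|y|,S_0)\ge a.$$

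The compact semialgebraic sets $A$ and $\frac12S_0$ are disjoint. By Weierstrass approximation, some rational polynomial $h$ satisfies $h<-1$ on $A$ and $h>1$ on $\frac12S_0$. It can be found by enumeration and (F2). Choose an integer $L$ so large that $f$ points strictly into the cube and $\sqrt{12}\,e^{-La/C}<1/4$.

The matrix $Df(0)=Lh(0)I$ is Hurwitz, and every solution in the ball $|y|\le1/4$ converges to $0$. There is no other zero in the cube. Indeed, the radial velocity is nonzero on $A\setminus\{0\}$. Off $A$, the direction lies in $S$ and has nonzero velocity by (A.4).

Suppose the machine is mortal and a solution never enters that ball. If its direction stayed in $S$, then $y_0$ would be bounded away from zero, and (A.4) would give a forward orbit of $g$ staying in $W$. So the direction is outside $S$ at some time. The solution then remains in $A$ for at least $a/C$ units of time. By the choice of $L$, it enters the ball, a contradiction. Hence every solution converges to $0$.

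Suppose the machine is immortal. Start with $|y|=1/2$ and with the direction corresponding to an orbit that stays in $W_0$. The direction remains in $S_0$. Since $h>1$ on $\frac12S_0$, the radius never falls below $1/2$.

The affine change of variables $y\mapsto y^*+y/2$ now gives Proposition 1. ∎
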